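\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,a4wide,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ri}{I_{\rm ri}}
\newcommand{\li}{I_{\rm le}}

\title{The multiple filter test for variance changes in renewal processes at the optimal spacing of rate change points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Albert et al.\ (2017) derived the Gaussian limit of a filtered derivative process for the variance of the life times of a renewal process observed up to time $n$. Their theorem admits one rate change point, whose relative position must be estimated with error $o_{\PP}(1/n)$.

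We show that a tapered version of this process has the same type of limit without any preliminary estimator and with polynomially many rate changes. If the life times have $p\ge4$ moments, rate jumps of non-vanishing size need only be $\ell\gg n^{1/(2p-4)}$ apart, and $k=o(\sqrt n)$ further change points may violate both requirements. Under four moments this allows $o(n^{3/4})$ rate changes. The resulting test has exact asymptotic level. Both exponents are optimal, because the smallest detectable variance change is of order $n^{-1/2}+\ell^{2-p}+k/n$. If the rate jumps may be arbitrarily small, the critical spacing rises to $\sqrt n$.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
In a long recording of events, such as a spike train, the rate may switch many times. A test for constant variance of the life times should neither mistake these switches for variance changes nor lose power because of them. We ask how frequent they may be.

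For sequences of observations, tests for constant variance under a varying mean have been given by \citet{dette}, \citet{schmidt} and \citet{leung}. \citet{schmidt} admit $o(\sqrt n)$ mean jumps of fixed size. With i.i.d.\ noise, the variance can even be estimated without bias as soon as all segments have two observations \citep{hao}. Joint detection of changes in several moments is treated by \citet{messer22} and \citet{luo}.

A point process whose rate changes at fixed times behaves differently. The life time that straddles a change point belongs to neither regime, and those completed within a segment tend to be short. This censoring is well known for a stationary process seen through a finite window \citep{vardi,nawrot,kivela}. For example, let a segment of length $\ell$ carry a unit rate Poisson process with $N$ events. Given $N\ge2$, the complete life times are uniform spacings, and their residual sum of squares has mean $(N-2)\ell^2/((N+1)(N+2))$. Its unconditional mean is therefore $\E(N-4)_+$, although it has on average $\E(N-1)_+$ summands and the true variance is one. The deficits of $\sqrt n$ such segments add up to the order of the noise, even if all change points are known.

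\paragraph{The multiple filter test (MFT) for variance changes}
The MFT of \citet{messer14} compares adjacent windows of several sizes. \citet{albert} adapted it to the variance of the life times. Their Theorem 2.4 assumes four moments and one rate change point, and plugs in an estimate $\hat c$ of its relative position $c$. If $\hat c-c=o_{\PP}(1/n)$, the studentized difference of the window variances converges to a Gaussian process $\widetilde L$. They note that this extends to change points more than two windows apart. The required accuracy exceeds the optimal localization rate $O_{\PP}(1/n)$, which \citet{kirch} obtain for moving sums in renewal processes. Moreover, $\widetilde L$ depends on unknown parameters, and the level of the test is supported by simulations.

\paragraph{The MFT with many rate change points -- outline}
In section \ref{sec:limit} we replace the plug-in step by smooth weights computed from local event counts. Theorem \ref{thm:main} gives the limit $\widetilde L$ for far more than $\sqrt n$ rate changes, with the same asymptotic variance as for known means. It needs no density or non-lattice condition. The main tool is Lemma \ref{lem:key}, which shows that a smoothly weighted variance sum is almost uncorrelated with every bounded function of later events.

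Section \ref{sec:test} provides a threshold with exact asymptotic level and determines the minimax detection rate. It shows that the admissible spacing is set by the life times too long to fit into a segment. It also shows that rate jumps of arbitrarily small size can imitate a variance change, even when they are well separated. Both effects come from the interruption of life times, which does not occur in the sequence models above.

\section{The MFT for variance homogeneity under frequent rate changes}\label{sec:limit}

A point process $\Phi$ is observed on $(0,n]$. We write $0<S_1<S_2<\dots$ for its events, $S_0:=0$, $\xi_i:=S_i-S_{i-1}$ for its life times and $N_s$ for the number of events in $(0,s]$. Fix $p\ge4$, $M\ge2$ and a finite window set $H\subset(0,1/2]$. The model is that of \citet{albert} with $T=1$, except that the change points and distributions may depend on $n$.

\begin{definition}[Renewal process]
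The class $\mathscr R$ consists of the processes started at time $0$ with i.i.d.\ positive life times such that $\E\xi_1^p\le M$, $\mu:=\E\xi_1\ge1/M$ and $\nu^2:=\operatorname{Var}((\xi_1-\mu)^2)\ge1/M$. We put $\sigma^2:=\operatorname{Var}(\xi_1)$.
\end{definition}

\begin{definition}[Renewal process with many change points]\label{def:model}
Let $0=c_0<c_1<\dots<c_{K+1}=n$, let $\Phi_1,\dots,\Phi_{K+1}\in\mathscr R$ be independent with parameters $(\mu_j,\sigma_j^2,\nu_j^2)$, and set
\[
\Phi:=\bigcup_{j=1}^{K+1}\Phi_j|_{(c_{j-1},c_j]}.
\]
Given $1\le\ell\le n$, a change point $c_j$, $1\le j\le K$, is \emph{regular} if both adjacent segments have length at least $\ell$ and $|1/\mu_j-1/\mu_{j+1}|\ge1/M$. Otherwise it is \emph{exceptional}. For $k\ge1$ we write $\Phi\in\mathscr M_n(\ell,k)$ if
\begin{itemize}
\item[(i)] at most $k$ change points are exceptional, and
\item[(ii)] every segment has length at least $1/M$ and contains an event with probability at least $1/M$.
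\end{itemize}
\end{definition}

Condition (ii) holds for every segment longer than a constant, by Lemma \ref{lem:basic}(b). The step functions with values $\mu_j,\sigma_j^2,\nu_j^2$ on $(c_{j-1},c_j]$ are denoted by $\mu(s),\sigma^2(s),\nu^2(s)$. The null hypothesis is $H_0:\sigma_1^2=\dots=\sigma_{K+1}^2$.

\subsection{Filtered derivative approach with tapered variances}

The statistic has two tuning parameters, an integer $m$ and a cell length $b$. Put $d:=2m+1$. \emph{Block} $i$ consists of $\xi_{i+1},\dots,\xi_{i+d}$ and has length $\zeta_i:=S_{i+d}-S_i$. Let $\bar\xi_i'$ be the mean of its first $m$ life times and $\bar\xi_i''$ the mean of the next $m$. Then
\[
D_i:=(\xi_{i+d}-\bar\xi_i')(\xi_{i+d}-\bar\xi_i'')
\]
has expectation $\sigma^2$ in a renewal process, and $|D_i|\le\zeta_i^2$.

Let $Z_r$ be the number of events in the cell $J_r:=(rb,(r+1)b]$. Rate changes in $B_r:=J_{r-4}\cup\dots\cup J_{r+4}$ are screened by
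\begin{equation}\label{eq:chi}
\chi_r:=\theta\Big(\frac mb\max_{|q-r|\le3}|Z_{q+1}-Z_{q-1}|\Big),\qquad \theta(x):=\min\{1,(2-x)_+\}.
\end{equation}
Fix a $C^\infty$ function $\phi$ that vanishes outside $(-1,1)$, is nondecreasing on $[-1,0]$ and satisfies $\phi(x)+\phi(x-1)=1$ on $[0,1]$. The functions $\phi_r(s):=\phi(s/b-r)$ form a partition of unity. For an interval $I\subset(0,1]$ define
\begin{equation}\label{eq:sigma}
w_I(i):=\one\{\zeta_i\le b\}\sum_{r:B_r\subset nI}\chi_r\phi_r(S_i),\qquad
\hat\sigma^2(I):=\frac{\sum_iw_I(i)D_i}{\sum_iw_I(i)}.
\end{equation}
Ratios with denominator zero are set to zero. Since $\chi_r$ depends on later events, the weights may introduce a bias of their own. As with data tapers in spectral analysis, the smoothness of $\phi$ serves to control the bias.

For the scaling, let $\hat\nu_i^2$ be the empirical variance (with divisor $m$) of $(\xi_{i+a}-\bar\xi_i')^2$, $1\le a\le m$, and put
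\[
\hat\Lambda(t):=\frac{N_{nt}}n,\qquad
\hat V(t):=\frac1n\sum_{i=1}^{N_{nt}}\one\{\zeta_i\le b,\ S_{i+d}\le n\}\,\hat\nu_i^2 .
\]
We write $x(I)$ for the increment of a function $x$ over $I$. For $h\in H$ and $t\in[h,1-h]$, the \emph{windows} are $\li:=(t-h,t]$ and $\ri:=(t,t+h]$. The filtered derivative process is
\begin{equation}\label{eq:G}
G^{(n)}_{h,t}:=\frac{\sqrt n\,(\hat\sigma^2(\ri)-\hat\sigma^2(\li))}{s_{h,t}(\hat\Lambda,\hat V)},\qquad
s^2_{h,t}(\Lambda,V):=\frac{V(\ri)}{\Lambda(\ri)^2}+\frac{V(\li)}{\Lambda(\li)^2}.
\end{equation}

\subsection{Limit behavior of $G$ with many rate change points}

We let $\ell$ and $k$ depend on $n$ and assume
\begin{equation}\label{eq:cond}
\ell/n^{1/(2p-4)}\to\infty,\qquad k/\sqrt n\to0 .
\end{equation}
With $\beta_n:=b/\ell+kb/n$, the tuning parameters are chosen such that
\begin{equation}\label{eq:tune}
\varepsilon_n:=\sqrt n\,b^{2-p}+k/\sqrt n+\sqrt{\beta_n}\to0,\qquad m\to\infty,\qquad m=O(\log(1/\varepsilon_n)).
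\end{equation}
Under (\ref{eq:cond}) this is possible with $b^2=\min\{n,\ell n^{1/(2p-4)}\}$. The single choice $b=n^{1/4}\sqrt{\log n}$, $m=\lceil\log\log n\rceil$ covers all $p\ge4$, $\ell\ge n^{1/4}\log n$ and $k\le\sqrt n/\log n$.

To describe the limit, put
\[
\Lambda_n(t):=\int_0^t\frac{du}{\mu(nu)},\qquad V_n(t):=\int_0^t\nu^2(nu)\,d\Lambda_n(u),\qquad \Sigma_n(t):=\int_0^t\sigma^2(nu)\,d\Lambda_n(u)
\]
and
\[
\mathcal L_{h,t}(x;\Lambda,V):=\frac1{s_{h,t}(\Lambda,V)}\Big(\frac{x(\ri)}{\Lambda(\ri)}-\frac{x(\li)}{\Lambda(\li)}\Big).
\]
The slopes of $\Lambda_n$ and $V_n$ lie between two positive constants. Hence every subsequence has a further subsequence along which both converge uniformly.

\begin{theorem}\label{thm:main}
Let $\Phi^{(n)}\in\mathscr M_n(\ell,k)$ and assume (\ref{eq:cond}) and (\ref{eq:tune}). If $p=4$, assume that the fourth powers of the life times of all $\Phi_j^{(n)}$ are uniformly integrable. Let $\Lambda_n\to\Lambda$ and $V_n\to V$. Then under $H_0$, in the Skorokhod topology and jointly for $h\in H$,
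\[
G^{(n)}\xrightarrow{\ d\ }\widetilde L:=\mathcal L(W\circ V;\Lambda,V),
\]
where $W$ is a standard Brownian motion. More generally, if $\max_j\sigma_j^2-\min_j\sigma_j^2=O(n^{-1/2})$, then
$G^{(n)}-\mathcal L(\sqrt n\,\Sigma_n;\Lambda_n,V_n)\xrightarrow{\ d\ }\widetilde L$.
\end{theorem}

The proof is in Appendix \ref{app:main}. Two fixed distributions with four moments and $\nu_1,\nu_2>0$, joined at one change point, form the case $p=4$, $\ell=n$, $k=1$. There $\widetilde L$ is the limit process in Theorem 2.4 of \citet{albert}, in whose notation $\Lambda(\ri)=h/\mu_{\rm ri}$. By Theorem \ref{thm:main}, the same two regimes may alternate at any distances $\ell\gg n^{1/4}$.

\section{Significance level and detection of variance change points}\label{sec:test}

\subsection{Significance level}

Fix $\alpha\in(0,1)$. Let $\hat Q$ be the $(1-\alpha)$-quantile, given the data, of $\sup_{h,t}|\mathcal L_{h,t}(W\circ\hat V;\hat\Lambda,\hat V)|$, where $W$ is an independent Brownian motion. The test rejects if $\sup_{h,t}|G^{(n)}_{h,t}|>\hat Q$. Simulating from an estimated variance profile is an established device for non-stationary series \citep{zhou}; see \citet{heinrichs} for a self-normalized alternative.

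Let $H_A(\Delta)$ be the alternative that, for some $h$ and $t$, all values of $\sigma^2(\cdot)$ on one of $n\li$, $n\ri$ exceed all values on the other by at least $\Delta$.

\begin{corollary}\label{cor:level}
Let $\Phi^{(n)}\in\mathscr M_n(\ell,k)$ satisfy (\ref{eq:cond}), (\ref{eq:tune}) and the integrability condition of Theorem \ref{thm:main}. The rejection probability tends to $\alpha$ under $H_0$. It tends to one under $H_A(\Delta_n)$ if $\sqrt n\Delta_n\to\infty$.
\end{corollary}

\subsection{The smallest detectable variance change}

The \emph{risk} of a test over a class of processes is the sum of its largest error probabilities under $H_0$ and under $H_A(\Delta_n)$. The minimax risk is the infimum over all tests. In the lower bounds, $M$ is assumed to exceed a constant depending only on $p$.

\begin{theorem}\label{thm:minimax}
Suppose that $\rho_n:=n^{-1/2}+\ell^{2-p}+k/n\to0$. The minimax risk over $\mathscr M_n(\ell,k)$
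\begin{itemize}
\item[(a)] tends to zero if $\Delta_n/\rho_n\to\infty$, and
\item[(b)] tends to one if $\Delta_n/\rho_n\to0$, even within a subclass with uniformly integrable fourth powers.
\end{itemize}
\end{theorem}

Consequently, if $\ell=o(n^{1/(2p-4)})$ or $k/\sqrt n\to\infty$, no test has both properties in Corollary \ref{cor:level}. In this sense the exponents in (\ref{eq:cond}) are optimal. The lower bound on the jumps at regular change points cannot be dropped either.

\begin{theorem}\label{thm:small}
Consider the processes of Definition \ref{def:model} that satisfy (ii) and whose segments all have length at least $\ell$, with no condition on the size of the rate jumps. If $\ell/\sqrt n\to\infty$, the minimax risk tends to zero whenever $\sqrt n\Delta_n\to\infty$. If $\ell/\sqrt n\to0$, it tends to one for some $\Delta_n$ with $\sqrt n\Delta_n\to\infty$.
\end{theorem}

The proofs are in Appendices \ref{app:upper} and \ref{app:lower}.

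\section{Summary and Discussion}

With tapered variance estimators, the limit found by \citet{albert} persists without any estimate of the rate change points. Under four moments, the critical distance between rate changes is $n^{1/4}$ if the jumps stay away from zero and $n^{1/2}$ if they do not. Additional moments lower the first threshold but not the second.

The results are asymptotic and concern windows proportional to $n$. We have not studied the choice of $b$ and $m$ in finite samples. The boundary cases of (\ref{eq:cond}) and the transition between the two thresholds for shrinking jumps are also left open.

\appendix
\section{Proofs of Theorems}

Positive constants $c,C$ depend only on $p$, $M$ and $\phi$. We write $x\lesssim y$ for $x\le m^Cy$, and $\|\cdot\|_q$ for the $L^q$ norm. Under (\ref{eq:tune}), $m^C\varepsilon_n\to0$ for every $C$. We may assume $m\ge3M$ and $1\le b\le\ell/9$. Since $K\le n/\ell+k$, we have $(K+1)b/n\le2\beta_n$. Suprema over $I$ run over all windows, and $r$ runs over the indices with $B_r\subset(0,n]$. For notational purposes $\Phi$ is continued by $\Phi_{K+1}$ after time $n$. Block $i$ \emph{straddles} $s$ if $S_i\le s<S_{i+d}$.

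If $S_i$ stems from $\Phi_j$, let $\xi^*_{i,1},\dots,\xi^*_{i,d}$ be the next $d$ life times of the uninterrupted process $\Phi_j$. A star marks quantities computed from these. The observed and the starred block coincide unless both straddle $c_j$.

Let $\mathcal F_{i,a}$ be generated by $S_1,\dots,S_i$ and all $\xi^*_{i',a'}$ with $i'\le i$, $a'\le a$ and $(i',a')\ne(i,a)$. The event that $S_i$ is the $u$-th event of $\Phi_j$, and on this event all these generators, are determined by $\Phi_1,\dots,\Phi_{j-1}$ and the first $u+a-1$ life times of $\Phi_j$. Hence, given $\mathcal F_{i,a}$, the variable $\xi^*_{i,a}$ has the life time distribution of $\Phi_j$.

Put $e_{i,a}:=\xi^*_{i,a}-\mu(S_i)$ and $\eta_i:=e_{i,d}^2-\sigma^2(S_i)$, and let $\bar e_i',\bar e_i''$ be the two centered group means. Then
\[
D_i^*-\sigma^2(S_i)=\eta_i-e_{i,d}(\bar e_i'+\bar e_i'')+\sum_{a=m+1}^{2m}\frac{\bar e_i'e_{i,a}}m .
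\]
Each of the $m+2$ summands is a martingale difference sequence in $i$ for one of the filtrations $(\mathcal F_{i+1,a})_i$. The conditional standard deviation is at most $C$ for the first, $Cm^{-1/2}$ for the second and $Cm^{-3/2}$ for each of the others. For deterministic bounded $g$ with bounded support, Doob's inequality gives
\begin{equation}\label{eq:doob}
\Big\|\sup_q\Big|\sum_{i=1}^qg(S_i)(D_i^*-\sigma^2(S_i))\Big|\Big\|_2\le C\Big(\E\sum_{i\ge1}g(S_i)^2\Big)^{1/2}.
\end{equation}
For $D_i^*-\sigma^2(S_i)-\eta_i$ the same bound holds with an additional factor $m^{-1/2}$.

Finally, let $\gamma_n\ge0$ be uniformly bounded and constant on segments. If $\beta_n\to0$, then
\begin{equation}\label{eq:lln}
\sup_{t\le1}\Big|\frac1n\sum_{i=1}^{N_{nt}}\gamma_n(S_i)-\int_0^t\gamma_n(nu)\,d\Lambda_n(u)\Big|\xrightarrow{\ \PP\ }0 .
\end{equation}
Indeed, Lemma \ref{lem:basic}(c) on each segment and the Cauchy--Schwarz inequality show that the $L^2$ norm at a fixed $t$ is $O(\sqrt{(K+1)/n})$. Uniformity follows because the sum is monotone and the integral is uniformly Lipschitz in $t$.

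\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Define
\[
Y_r:=\sum_i\phi_r(S_i)\one\{\zeta_i\le b\}(D_i-\sigma^2(S_i)),\qquad
Y_r^*:=\sum_i\phi_r(S_i)(D_i^*-\sigma^2(S_i)),
\]
\[
\hat X(I):=n^{-1/2}\sum_{r:B_r\subset nI}\chi_rY_r,\qquad X^*(I):=n^{-1/2}\sum_{r:B_r\subset nI}Y_r^*,\qquad \hat A(I):=\frac1n\sum_iw_I(i).
\]
Let $\bar\sigma^2(I)$ be the average of the $\sigma^2(S_i)$ with weights $w_I(i)$. Then
\begin{equation}\label{eq:dec}
\hat\sigma^2(I)=\bar\sigma^2(I)+\frac{\hat X(I)}{\sqrt n\,\hat A(I)} .
\end{equation}
Step 1 finds the limit of $X^*$, step 2 compares $\hat X$ with $X^*$, and step 3 treats the denominators.

\medskip\noindent\underline{Step 1: weak convergence for uninterrupted blocks}

Let $X_n(t):=n^{-1/2}\sum_{i=1}^{N_{nt}}\eta_i$. The $N_{nt}$ are stopping times for $(\mathcal F_{i+1,d})_i$. By (\ref{eq:lln}), the summed conditional variances converge in probability to the continuous function $V(t)$. The conditional Lindeberg condition follows from uniform integrability and $\E N_n\le Cn$. These two properties imply $X_n\xrightarrow{d}W\circ V$ by the martingale functional central limit theorem \citep[Theorem VIII.3.33]{jacod}.

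For large $n$, the function $\Psi_I:=\sum_{r:B_r\subset nI}\phi_r$ rises monotonically from zero to one, stays there and falls monotonically back to zero. For $0<y<1$ the set $\{\Psi_I>y\}$ is therefore an interval, and its endpoints are within $6b$ of those of $nI$. Writing $\Psi_I=\int_0^1\one\{\Psi_I>y\}\,dy$, we obtain from (\ref{eq:doob}) with $g=\one_{(0,n]}$ that
\begin{equation}\label{eq:bounded}
\E\sup_I|X^*(I)|\le C .
\end{equation}
The same representation bounds $\sup_I|X^*(I)-X_n(I)|$ by $O_{\PP}(m^{-1/2})$ plus twice the modulus of continuity of $X_n$ at $7b/n$. As the limit of $X_n$ is continuous,
\begin{equation}\label{eq:step1}
\sup_I|X^*(I)-X_n(I)|\xrightarrow{\ \PP\ }0 .
\end{equation}

\medskip\noindent\underline{Step 2: passage to the observed and weighted blocks}

We prove
\begin{equation}\label{eq:step2}
\E\sup_I|\hat X(I)-X^*(I)|\lesssim\varepsilon_n .
\end{equation}

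\emph{Long and straddling blocks.} Let $\kappa_r$ be the number of change points in $J_{r-1}\cup J_r\cup J_{r+1}$. A starred block satisfies $\E\zeta^p\le d^pM$, so $\E[(\zeta^2+C)\one\{\zeta>b\}]\lesssim b^{2-p}$. Inserting $\one\{\zeta_i^*\le b\}$ into $Y_r^*$ thus changes it by $\lesssim b^{3-p}$ in $L^1$. After that, a summand differs from the one in $Y_r$ only if both versions of the block straddle a change point and one of them has length at most $b$. This change point is counted by $\kappa_r$. Lemma \ref{lem:straddle} yields
\begin{equation}\label{eq:YY}
\E|Y_r-Y_r^*|\lesssim b^{3-p}+\kappa_r .
\end{equation}

\emph{Atypical counts.} Let $\Omega_r$ be the event that $|Z_q-b/\mu|\le b/(2m)$ for every cell $J_q\subset B_r$ without a change point, where $\mu$ is the mean life time on that cell. By Lemma \ref{lem:basic}(d), $\PP(\Omega_r^c)\lesssim b^{1-p}$. The blocks in $Y_r$ have length at most $b$ and cover an interval of length $3b$ at most $d$ times. Hence $|Y_r|\le3db^2+C(Z_{r-1}+Z_r)$. H\"older's inequality and $\|Z_q\|_{p-1}\le Cb$ give
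\begin{equation}\label{eq:bad}
\E\big[(|Y_r|+Z_{r-1}+Z_r)\one_{\Omega_r^c}\big]\lesssim b^{3-p}.
\end{equation}

\emph{Simplified weights.} We define weights $\chi_r'\in[0,1]$ in three cases.
\begin{enumerate}
\item $B_r$ contains no change point. Put $\chi_r':=1$.
\item $B_r$ contains a regular change point, say in $J_q$. As $9b\le\ell$, it contains no other change point. Put
\[
\chi_r':=\begin{cases}0,&|q-r|\le3,\\ \theta(m|Z_{r\pm4}-Z_{r\pm2}|/b),&q=r\pm4.\end{cases}
\]
\item $B_r$ contains an exceptional change point. Define $\chi_r'$ by (\ref{eq:chi}) with every count replaced by its expectation.
\end{enumerate}
On $\Omega_r$, the counts of two cells without change points differ by at most $b/m$ if the cells lie in the same segment. They differ by at least $b/M-b/m\ge2b/m$ if the cells lie on opposite sides of a regular change point. So in cases 1 and 2 we have $\chi_r=\chi_r'$ on $\Omega_r$. In these cases also $\chi_r'=0$ unless $\kappa_r=0$. By (\ref{eq:YY}) and (\ref{eq:bad}), $\E|\chi_rY_r-\chi_r'Y_r^*|\lesssim b^{3-p}$.

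In case 3, independence of the $\Phi_j$, condition (ii) and Lemma \ref{lem:basic}(c) give $\operatorname{Var}(Z_q)\le Cb$. Since $\theta$ is Lipschitz, $\|\chi_r-\chi_r'\|_2\lesssim b^{-1/2}$. By (\ref{eq:doob}), $\|Y_r^*\|_2\le C\sqrt b$. Therefore
\[
\E|\chi_rY_r-\chi_r'Y_r^*|\le\E|Y_r-Y_r^*|+\|\chi_r-\chi_r'\|_2\|Y_r^*\|_2\lesssim\kappa_r+1 .
\]
At most $9k$ indices belong to case 3, and their $\kappa_r$ sum to at most $3k$. Altogether,
\begin{equation}\label{eq:simple}
\E\sum_r|\chi_rY_r-\chi_r'Y_r^*|\lesssim nb^{2-p}+k .
\end{equation}

\emph{Removal of the weights.} It remains to bound the maximal partial sum of $U_r:=(1-\chi_r')Y_r^*$. Consider first all indices except those of case 2 with $q=r\pm4$. Their $\chi_r'$ are deterministic, and at most $9K$ of them differ from one. For $r$ of fixed parity the sets $\{\phi_r>0\}$ are disjoint and ordered. Applying (\ref{eq:doob}) to $g=\sum_r(1-\chi_r')\phi_r$ for each parity bounds the expected maximal partial sum by $C\sqrt{Kb}$.

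There are at most two remaining indices for each regular change point $c_j$. Their $U_r$ are functions of $(\Phi_j,\Phi_{j+1})$ with variance at most $Cb$. Sorted by the sign of $q-r$ and the parity of $j$, they form four sequences of independent variables. By Doob's inequality their expected maximal partial sum is at most $C\sqrt{Kb}+\sum|\E U_r|$.

If $q=r-4$, then $\chi_r'$ is determined by the events up to time $(r-1)b$. Thus $(1-\chi_r')\phi_r(S_i)$ is a function of $S_1,\dots,S_i$, and $\E U_r=0$. If $q=r+4$, then $\chi_r'$ depends only on $\Phi_{j+1}$ and on the events of $\Phi_j$ after $(r+2)b$. Lemma \ref{lem:key} for $\Phi_j$ with $\tau=rb\ge4c_j/9$ gives $|\E U_r|\lesssim b^{3-p}+b/\sqrt{c_j}$. The $u$-th regular change point is at least $u\ell$, so
\[
\sum|\E U_r|\lesssim\sum_{1\le u\le n/\ell}\Big(b^{3-p}+\frac b{\sqrt{u\ell}}\Big)\le nb^{2-p}+\frac{2b\sqrt n}\ell .
\]
These bounds and (\ref{eq:simple}), divided by $\sqrt n$, prove (\ref{eq:step2}).

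\medskip\noindent\underline{Step 3: the denominators}

The weight $w_I(i)$ lies in $[0,1]$ and vanishes unless $S_i\in nI$. Moreover,
\[
1-w_I(i)\le(1-\Psi_I(S_i))+\sum_r(1-\chi_r)\phi_r(S_i)+\one\{\zeta_i>b\}.
\]
Sum over $S_i\in nI$. The first term counts only events within $6b$ of an endpoint, so by (\ref{eq:lln}) it contributes $o_{\PP}(n)$ uniformly in $I$. We sum the other two terms over all $S_i\le n$. The expectation for the second is $\lesssim Kb+nb^{2-p}$, using (\ref{eq:bad}) in case 1. For the third it is $\lesssim K+nb^{-p}$, since at most $dK$ blocks differ from their starred versions. Hence
\begin{equation}\label{eq:weights}
\sup_I\frac1n\sum_{i:S_i\in nI}(1-w_I(i))\xrightarrow{\ \PP\ }0,\qquad \sup_I|\hat A(I)-\Lambda_n(I)|\xrightarrow{\ \PP\ }0 .
\end{equation}

In a renewal process, $\hat\nu_i^2$ is a polynomial in the first four sample moments of $m$ life times, and it is at most $16$ times the fourth. Under uniform integrability, these sample moments converge in probability uniformly over the distributions, and the fourth is uniformly integrable. Thus $\E|\hat\nu_i^2-\nu^2|\to0$ uniformly as $m\to\infty$. Now compare $\hat V(t)$ term by term with $n^{-1}\sum_{i\le N_{nt}}\nu^2(S_i)$. For blocks that straddle none of $c_1,\dots,c_{K+1}$, the absolute differences have total expectation at most $o(1)+m^Cb^{-p}$. For the other blocks it is $\lesssim(K+1)b/n$, by $\hat\nu_i^2\le\zeta_i^4$ and Lemma \ref{lem:straddle}. With (\ref{eq:lln}) we get
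\begin{equation}\label{eq:clock}
\sup_t\big(|\hat\Lambda(t)-\Lambda_n(t)|+|\hat V(t)-V_n(t)|\big)\xrightarrow{\ \PP\ }0 .
\end{equation}

So far the variances $\sigma_j^2$ were arbitrary. If their range is $O(n^{-1/2})$, apply (\ref{eq:lln}) to $\gamma_n=\sqrt n(\sigma^2(\cdot)-\min_j\sigma_j^2)$. Together with (\ref{eq:weights}) this gives $\bar\sigma^2(I)=\Sigma_n(I)/\Lambda_n(I)+o_{\PP}(n^{-1/2})$ uniformly in $I$. Inserting (\ref{eq:step1}), (\ref{eq:step2}), (\ref{eq:weights}) and (\ref{eq:clock}) into (\ref{eq:dec}) and (\ref{eq:G}) yields
\[
G^{(n)}-\mathcal L(\sqrt n\,\Sigma_n;\Lambda_n,V_n)=\mathcal L(X_n;\Lambda,V)+o_{\PP}(1)
\]
uniformly in $h$ and $t$. The right side converges to $\widetilde L$ by continuous mapping. Under $H_0$ the subtracted term is zero. \hfill$\Box$

\subsubsection{Technical Lemmas}

The first lemma collects standard renewal estimates in the uniform version needed here.

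\begin{lemma}\label{lem:basic}
Let $\Phi\in\mathscr R$, $s\ge0$, $x>0$ and $R_s:=S_{N_s+1}-s$. Then
\begin{itemize}
\item[(a)] $\|N_{s+x}-N_s\|_q\le C_q(1+x)$ for all $q\ge1$, and this also holds for $\Phi\in\mathscr M_n(\ell,k)$;
\item[(b)] $\E R_s^{p-1}\le C$;
\item[(c)] $\|N_{s+x}-N_s-x/\mu\|_2\le C\sqrt{1+x}$;
\item[(d)] $\PP(|N_{s+b}-N_s-b/\mu|>b/(2m))\lesssim b^{1-p}$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof:} (a) The Paley--Zygmund inequality gives $\PP(\xi_1>c)\ge c$. So the count in an interval of length $c$ has a geometric tail, and Minkowski's inequality applies. In $\mathscr M_n(\ell,k)$, an interval of length $x$ meets at most $Mx+2$ segments, and we add their bounds.

(b) By independence of $S_i$ and $\xi_{i+1}$ and by (a),
\[
\E R_s^{p-1}\le\E\sum_{i\ge0}\xi_{i+1}^{p-1}\one\{s-\xi_{i+1}<S_i\le s\}\le C\,\E[\xi_1^{p-1}(1+\xi_1)].
\]

(c) We have $\mu(N_{s+x}-N_s)-x=R_{s+x}-R_s-\sum_{i:s<S_i\le s+x}(\xi_{i+1}-\mu)$. The last sum has second moment $\sigma^2\E(N_{s+x}-N_s)$.

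(d) We may assume $b\ge4m$. Let $T_q$ be the sum of the first $q$ life times after $S_{N_s+1}$. The count exceeds $q$ exactly if $R_s+T_q\le b$. The event in (d) therefore implies $R_s\ge y$ or $|T_q-q\mu|\ge y$, where $y:=\mu b/(4m)$ and $q\ge0$ is one of $\lfloor b/\mu\pm b/(2m)\rfloor$. By (b), $\PP(R_s\ge y)\lesssim b^{1-p}$. The Fuk--Nagaev inequality for i.i.d.\ sums \citep[Corollary 1.8]{nagaev} states that
\[
\PP(|T_q-q\mu|\ge y)\le Cq\,\E|\xi_1-\mu|^py^{-p}+2\exp\big(-cy^2/(q\sigma^2)\big).
\]
As $q\le Cb$ and $e^{-cb/m^2}\le C(m^2/b)^{p-1}$, this is also $\lesssim b^{1-p}$. \hfill$\Box$

\begin{lemma}\label{lem:straddle}
Let $\Phi\in\mathscr M_n(\ell,k)$ or $\Phi\in\mathscr R$, and let $s>0$. At most $d$ blocks straddle $s$. Their maximal length $\Gamma_s$ satisfies $\E\Gamma_s^2\lesssim1$ and $\E\min(\Gamma_s,b)^4\lesssim b$.
\end{lemma}

\noindent\textit{Proof:} Cut $(s,\infty)$ at the change points into pieces $u=0,1,\dots$. Let $T_u$ be the time that the process active on piece $u$, if not interrupted, needs from the start of the piece to produce $d$ events. By Lemma \ref{lem:basic}(b), $\|T_u\|_3\le Cd$. Let $A_u$ be the event that fewer than $d$ of the pieces $1,\dots,u-1$ contain an event. It is independent of $T_u$. By (ii) and a binomial tail bound, $\PP(A_u)\le e^{-cu}$ for $u\ge4Md$. The waiting time from $s$ to the $d$-th next event of $\Phi$ is at most $\sum_uT_u\one_{A_u}$, which has $L^3$ norm at most $Cd^2$.

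Since $s$ was arbitrary, any interval $(s',s'+x]$ with $s'>0$ contains fewer than $d$ events with probability $\lesssim x^{-3}$. If $\Gamma_s>2x$, this happens for $(s,s+x]$, or $x<s$ and it happens for $(s-x,s]$. Hence $\PP(\Gamma_s>2x)\lesssim x^{-3}$, and integration gives both bounds. \hfill$\Box$

\medskip
In the next lemma, exchangeability of the life times takes the place of a mixing condition. This use of exchangeability is borrowed from the classical proof, via the zero--one law of \citet{hewitt}, that bounded harmonic functions are constant along a random walk.

\begin{lemma}\label{lem:key}
Let $\Phi\in\mathscr R$ and $\tau\ge4b$. Let $\Theta$ with $|\Theta|\le1$ be a function of the set of events after time $\tau+2b$ and of variables independent of $\Phi$. Then
\[
\Big|\E\Big[\Theta\sum_i\phi\Big(\frac{S_i-\tau}b\Big)(D_i-\sigma^2)\Big]\Big|\lesssim\delta:=b^{3-p}+\frac b{\sqrt\tau}.
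\]
\end{lemma}

\noindent\textit{Proof:} For a function $\psi$ of $d$ life times, let $\psi_i$ be its value on block $i\ge0$. We first show that every measurable $u$ with $|u|\le\one_{[\tau-b,\tau+b]}$ satisfies
\begin{equation}\label{eq:exch}
\Big|\E\sum_{l\ge d}\psi_{l-d}\,u(S_l)-\E\psi\cdot\E\sum_{l\ge0}u(S_l)\Big|\lesssim\|\psi\|_2\frac b{\sqrt\tau}.
\end{equation}
Put $l_0:=\lceil\tau/(2\mu)\rceil$. Let $N'$ count the $l$ with $|S_l-\tau|\le b$, and let $N''$ count those among them with $l<l_0$. Lemma \ref{lem:basic}(a) gives $\|N'\|_2\le Cb$. By Chebyshev's inequality, $\PP(S_{l_0-1}\ge\tau-b)\le C/\tau$. Restarting at the first event in $[\tau-b,\infty)$ therefore gives $\|N''\|_2\le Cb/\sqrt\tau$.

As $S_l$ is symmetric in $\xi_1,\dots,\xi_l$, we have $\E[\psi_{l-d}u(S_l)]=\E[\psi_iu(S_l)]$ for all $0\le i\le l-d$. If $l_0<d$, then $\tau\lesssim1$, and taking $i=0$ bounds both terms in (\ref{eq:exch}) by $\|\psi\|_2\|N'\|_2$, which suffices. Let $l_0\ge d$. Taking $i=0$ shows that the indices $l<l_0$ contribute at most $2\|\psi\|_2\|N''\|_2$. For all $l\ge l_0$ we replace $\psi_{l-d}$ by the mean $\bar\psi$ over the first $\lfloor l_0/d\rfloor$ disjoint blocks. These indices then contribute at most $\|\bar\psi-\E\psi\|_2\|N'\|_2\le C\|\psi\|_2\,b\sqrt{d/\tau}$. This proves (\ref{eq:exch}).

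For $s\le\tau+2b$, let $f(s)$ be the expectation of $\Theta$ for the renewal process started at $s$, and put $f(s):=0$ for larger $s$. Then $|f|\le1$, and $\E[\Theta\mid\xi_1,\dots,\xi_i]=f(S_i)$ on $\{S_i\le\tau+2b\}$. Define
\[
g_q(s):=\phi^{(q)}\Big(\frac{s-\tau}b\Big),\qquad z_q:=\E\Big[\Theta\sum_ig_q(S_i)\Big]=\E\sum_ig_q(S_i)f(S_i).
\]
Put $P:=\lceil p\rceil$. Only derivatives of order at most $P^2+P$ will occur, so $|z_q|\le Cb$.

Let $\psi$ vanish on $\{\zeta>b\}$ and satisfy $\|\psi\|_2\le C$. If $g_q(S_i)\psi_i\ne0$, then $S_{i+d}\le\tau+2b$. Hence
\[
\E\Big[\Theta\sum_ig_q(S_i)\psi_i\Big]=\E\sum_ig_q(S_{i+d}-\zeta_i)\,\psi_i\,f(S_{i+d}).
\]
Expand $g_q$ around $S_{i+d}$ to order $P-1$. On $\{\zeta_i\le b\}$ the remainder is at most $C(\zeta_i/b)^P\one\{|S_i-\tau|\le2b\}$, and block $i$ is independent of $S_i$. To the term of order $v$ we apply (\ref{eq:exch}), with $\psi\cdot(\zeta/b)^v$ and with a constant multiple of $g_{q+v}f$. The result is
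\begin{equation}\label{eq:taylor}
\Big|\E\Big[\Theta\sum_ig_q(S_i)\psi_i\Big]-\sum_{v=0}^{P-1}\frac{\E[\psi\,(-\zeta/b)^v]}{v!}\,z_{q+v}\Big|\lesssim\frac b{\sqrt\tau}+b\,\E\big[|\psi|(\zeta/b)^P\big].
\end{equation}

We use (\ref{eq:taylor}) twice. First take $\psi=\one\{\zeta\le b\}$ and recall $\E\zeta^p\lesssim1$. The right side is $\lesssim\delta$. Up to errors $\lesssim b^{1-p}$, the first expectation and the term $v=0$ both equal $z_q$, and the term $v=1$ equals $-d\mu z_{q+1}/b$. The coefficients for $v\ge2$ are $\lesssim b^{-2}$. Thus $z_q$ cancels, and for $q\ge0$
\[
|z_{q+1}|\lesssim b^{-1}\max_{2\le v<P}|z_{q+v}|+b\delta .
\]
Iterating $P$ times and then using $|z_q|\le Cb$, we obtain
\begin{equation}\label{eq:z}
|z_v|\lesssim b^{1-P}+b\delta\lesssim b\delta,\qquad 1\le v<P .
\end{equation}

Second, take $q=0$ and $\psi=(D-\sigma^2)\one\{\zeta\le b\}$. Since $|\psi|(\zeta/b)^P\le(\zeta^2+C)(\zeta/b)^{p-2}$, the right side of (\ref{eq:taylor}) is $\lesssim\delta$. Since $\E D=\sigma^2$, we have $|\E\psi|\lesssim b^{2-p}$, so the term $v=0$ is $\lesssim b^{3-p}$. The coefficients for $v\ge1$ are $\lesssim1/b$, so these terms are $\lesssim\delta$ by (\ref{eq:z}). Finally, dropping the indicators $\one\{\zeta_i\le b\}$ changes the expectation by $\lesssim b^{3-p}$. \hfill$\Box$

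\subsection{Proof of Corollary \ref{cor:level} and of the upper bounds}\label{app:upper}

\textit{Corollary \ref{cor:level}.} By passing to subsequences we may assume $\Lambda_n\to\Lambda$ and $V_n\to V$. By (\ref{eq:clock}) and uniform continuity of $W$ on compact sets, the conditional law of the simulated supremum converges in probability to the law of $\sup|\widetilde L|$. This is the supremum norm of a centered continuous Gaussian process with unit variances. Its distribution function takes values in $(0,1)$ on $(0,\infty)$ and is log-concave \citep{borell}. It is therefore continuous and strictly increasing, and $\hat Q$ converges in probability to its $(1-\alpha)$-quantile. Theorem \ref{thm:main} now gives the level.

Under $H_A(\Delta_n)$, some pair of windows has $|\bar\sigma^2(\ri)-\bar\sigma^2(\li)|\ge\Delta_n$ with probability tending to one. By (\ref{eq:dec}), (\ref{eq:bounded}), (\ref{eq:step2}), (\ref{eq:weights}) and (\ref{eq:clock}), $\sup|G^{(n)}|\to\infty$ in probability. \hfill$\Box$

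\medskip\noindent\textit{Theorem \ref{thm:minimax}(a).} Fix $m=\lceil3M\rceil$ and put $b:=a_n\min\{\ell,n/k\}$. Since $\min\{\ell,n/k\}^{2-p}\le\rho_n$, we can let $a_n\to0$ so slowly that $b\to\infty$ and $b^{2-p}=o(\Delta_n)$. Also $\beta_n\le2a_n\to0$. The proofs of (\ref{eq:bounded}), (\ref{eq:step2}) and (\ref{eq:weights}) apply to these parameters, as they used neither $m\to\infty$, nor $\varepsilon_n\to0$, nor uniform integrability. By (\ref{eq:dec}), along every sequence in $\mathscr M_n(\ell,k)$,
\[
\sup_I|\hat\sigma^2(I)-\bar\sigma^2(I)|=O_{\PP}(n^{-1/2}+b^{2-p}+k/n)=o_{\PP}(\Delta_n).
\]
So the test that rejects if $\sup_{h,t}|\hat\sigma^2(\ri)-\hat\sigma^2(\li)|>\Delta_n/2$ has vanishing risk. The first assertion of Theorem \ref{thm:small} is the case $k=n/\ell$. \hfill$\Box$

\subsection{Proof of the lower bounds in Theorems \ref{thm:minimax} and \ref{thm:small}}\label{app:lower}

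It suffices to find a process under $H_A(\Delta_n)$ and a mixture of processes under $H_0$ whose total variation distance tends to zero. All processes below have integer life times and a change point at $n/2$. Within each construction they have the same law on $(0,n/2]$, so only the second half matters. For Theorem \ref{thm:minimax}(b) we may pass to a subsequence on which the same summand of $\rho_n$ is always the largest.

\medskip\noindent\underline{Case 1: $\ell^{2-p}$ is largest}

Here $\ell\to\infty$, $\ell\le n^{1/4}$ and $\Delta_n=o(\ell^{2-p})$. Divide $(n/2,n]$ into segments with lengths in $[\ell,2\ell]$. Put $y:=\lceil2\ell\rceil$ and $\epsilon:=\Delta_n/y^2=o(y^{-p})$. With $U$ uniform on $\{1,2,3\}$, let
\[
F:=(1-\epsilon)U+\epsilon\,\delta_{2y},\qquad \widetilde F:=(1-\epsilon)U+\tfrac\epsilon2(\delta_y+\delta_{3y}).
\]
The means agree, and the variances differ by $\epsilon y^2=\Delta_n$. A superscript $+$ denotes the shift by one. Both processes use $F$ on $(0,n/2]$. Afterwards the null process alternates between $F^+$ and $F$, and the alternative between $\widetilde F^+$ and $\widetilde F$. For large $M$ these laws belong to $\mathscr R$ and all change points are regular. The $p$-th powers are uniformly integrable because $\epsilon y^p\to0$.

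Given any past at an integer time $s$, each of the four renewal processes has an event in $[s,s+3y+1]$. The renewal sequences of $U$ and $U^+$ are bounded away from zero at lags $\ge2$. So there is an event at time $s+3y+3$ with probability at least $c(1-\epsilon)^{3y+3}\ge c/2$. By Doeblin's coupling, the process after time $n/2$ is within $Ce^{-cn/y}$ in total variation of its stationary version on the integers. This verifies (ii). It also lets us replace all pieces after $n/2$ by stationary ones, at a total cost of $o(1)$.

A segment contains $w\le y$ integers, which we label $1,\dots,w$. Under stationarity the probability of events exactly at $t_1<\dots<t_q$, $q\ge1$, is
\[
\frac{\PP(\xi\ge t_1)}\mu\prod_{a=1}^{q-1}\PP(\xi=t_{a+1}-t_a)\cdot\PP(\xi>w-t_q).
\]
This depends only on $\mu$ and the masses at $1,\dots,y-1$. These are the same for $F$ and $\widetilde F$, and for $F^+$ and $\widetilde F^+$. The two stationary versions thus have the same law.

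\medskip\noindent\underline{Case 2: $n^{-1/2}$ or $k/n$ is largest}

Consider a chain on $\{0,1\}$ that starts in state $1$ and flips with probability $q\in[1/4,1/2]$ at each step. Its visits to $1$ form a renewal process with life time law
\[
F_q\{1\}=1-q,\qquad F_q\{x\}=q^2(1-q)^{x-2}\quad(x\ge2).
\]
The mean is $2$, the variance is $2/q-2$, and the tails are uniformly geometric. Each positive integer carries an event with probability at least $1/2$, which gives (ii) in the constructions below. We use $F_{1/4}$ on $(0,n/2]$. At a cost of $O(n2^{-n/2})$ in total variation, all later pieces may be taken stationary. The second half then consists of a uniform initial state and $n'\sim n/2$ independent flip indicators.

For $0<\lambda\le1$, the alternative $\PP_\lambda$ uses $q=(1+\lambda)/4$ on the whole second half. Its variance drops by $8\lambda/(1+\lambda)\ge\lambda$. The null process $\PP^\Pi$ uses $F_{1/4}$ throughout and has change points at the midpoints of a set $\Pi$ of the $n'$ steps. Across a change point the state is drawn afresh. So the flip probability is $1/2$ on $\Pi$ and $1/4$ elsewhere.

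Take $\lambda=\Delta_n$. If $n^{-1/2}$ is largest, let $\Pi=\emptyset$. The squared Hellinger distance is then $O(n\lambda^2)=o(1)$. If $k/n$ is largest, include each step in $\Pi$ independently with probability $\lambda$. The mixture of the $\PP^\Pi$ then equals $\PP_\lambda$. Since $n\lambda=o(k)$ and $k\to\infty$, we have $|\Pi|+1\le k$ with probability tending to one, and we condition on this event. This proves Theorem \ref{thm:minimax}(b).

\medskip\noindent\underline{Case 3: separated change points with small jumps}

Let $\ell=o(\sqrt n)$. Choose integers $\kappa$ with $\kappa/\sqrt n\to\infty$ and $\kappa^3\ell/n^2\to0$, and put $\Delta_n:=\lambda:=\kappa/n'$. Then $\sqrt n\Delta_n\to\infty$ and $\lambda\ell\to0$. In the construction of case 2, arrange the $n'$ steps on a circle. Draw $\Pi$ uniformly from the sets of $\kappa$ steps with mutual circular distances at least $\ell$.

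We use the usual second moment method for mixtures. Let $\Pi'$ be an independent copy of $\Pi$, let $O:=|\Pi\cap\Pi'|$ and $\omega:=1/(16q(1-q))$ with $q=(1+\lambda)/4$. The $\chi^2$ divergence of the mixture from $\PP_\lambda$ satisfies
\[
1+\chi^2=\E\prod_{t=1}^{n'}\big(1+\omega(\one_\Pi(t)-\lambda)(\one_{\Pi'}(t)-\lambda)\big)\le e^{-\omega\kappa\lambda}\,\E(1+z)^O,
\]
where $1+z:=(1+\omega)e^{2\omega\lambda}$. Here we bounded the factors with $t\in\Pi\cap\Pi'$ by $1+\omega$ and used $1+x\le e^x$ for the others.

Label the points of $\Pi$ at random. Given $\Pi'$ and all other points, each point is uniform on at least $n'-3\kappa\ell$ positions. It thus falls into $\Pi'$ with conditional probability at most $\lambda':=\lambda/(1-3\lambda\ell)$. Hence $\E(1+z)^O\le e^{\kappa z\lambda'}$, and
\[
\log(1+\chi^2)\le\kappa(z\lambda'-\omega\lambda)\le C\kappa\lambda^2\ell\to0 .
\]
By rotation invariance, a point of $\Pi$ lies within $\ell$ of $n/2$ or $n$ with probability at most $C\lambda\ell\to0$. Conditioning on the complement makes all segments at least $\ell$ long. This proves Theorem \ref{thm:small}.

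\medskip
In cases 2 and 3, neighboring segments of the null process have the same law. Definition \ref{def:model} permits this, but it is not essential. On every second segment one can perturb the masses of $F_{1/4}$ at $1,2,3$ by an arbitrarily small amount, so that the mean changes and the variance does not. For fixed $n$ the law of the data is continuous in these masses, and there are finitely many $\Pi$. Both lower bounds therefore remain true if the rate must change at every change point under $H_0$. \hfill$\Box$

\end{document}
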